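# Client Batching Is Optimal up to Constants for Private Mixing of Updates in a Fixed-Size Federation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHOO (Park et al., 2026) accelerates hyperparameter search in federated learning by mixing client updates: two local runs on each of $K$ clients give $2^K$ candidate models. With $q$ runs, the same idea gives $q^K$. We determine how much of this gain survives when no linear combination of the revealed candidates may isolate fewer than $t$ clients. We treat the updates from different runs as unrelated vectors. For fixed $K$ and $2\le t\le K$, the largest possible number of candidates is $\Theta(q^{\lfloor K/t\rfloor})$, which is attained by tying clients together in batches. The bound holds even if only a fixed positive fraction of a client's contribution must be hidden. Batching is far from optimal when runs are few. For $K/t$ large and $2\le q\le\sqrt{K/t}$, exact privacy costs only a factor $(K/t)^{\Theta(qt)}$. Finally, for fixed $K$ divisible by $t$, privately tuning a black-box Lipschitz objective to accuracy $\varepsilon$ from one starting model takes $\Theta(\varepsilon^{-t})$ runs per client, compared with $\Theta(\varepsilon^{-1})$ without privacy.

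## 1 Introduction

Choosing one sampling rate per client is a search problem whose dimension is the number of clients. FedHOO (Park et al., 2026) attacks it through the linearity of aggregation. Each client trains at two rates, and the server forms every mixture of the resulting updates. These candidate models are then sent to the clients for validation.

FedHOO keeps raw data local, but the candidates carry information of their own. Two mixtures that differ at one client reveal the difference of that client's updates. Secure aggregation does not prevent this, since the mixtures are its intended outputs. Anyone who sees the candidates can do the subtraction.

A natural repair is to reveal only mixtures that differ pairwise in at least $t$ clients. For a prime power $q\ge K$, Reed–Solomon codes would retain $q^{K-t+1}$ candidates, so privacy would appear cheap. However, an observer can combine many candidates at once. We show that, for fixed $K$, this reduces the exponent from $K-t+1$ to exactly $\lfloor K/t\rfloor$, however the candidates are chosen.

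Our contributions are the following.

1. **Optimality of batching.** Every family of more than $(2K/(1-\eta))^{4K}q^{\lfloor K/t\rfloor}$ candidates admits an attack, for any $\eta\in[0,1)$. The attack subtracts two weighted averages of candidates. All but $t-1$ clients cancel exactly, while one client's weights differ by more than $\eta$ in total variation. Batching reveals $q^{\lfloor K/t\rfloor}$ candidates and admits no such attack.

2. **A better design for few runs.** For $K/t$ large and $2\le q\le\sqrt{K/t}$, the optimum under exact privacy is $q^K(K/t)^{-\Theta(qt)}$. Together, the two results determine the logarithm of the optimum up to constants for every $q\ge2$, when $K$ is large and $t\le K^{1-\gamma}$ for a fixed $\gamma>0$.

3. **The cost of private search.** For fixed $K$, private black-box Lipschitz tuning from one starting model needs $\Omega(\varepsilon^{-K/\lfloor K/t\rfloor})$ runs per client. This is tight when $t$ divides $K$ or $t>K/2$.

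## 2 Related Works

**Secure Aggregation.** Secure aggregation reveals a sum without revealing its terms (Bonawitz et al., 2017). Yuan and Sun (2025) study how to release a prescribed set of linear combinations. So et al. (2023) show that sums over changing sets of participants can expose individual models, and they propose batching as a defense. We take batching from them. In their setting each client contributes one vector, and their main privacy notion requires clients to enter computable combinations in groups with equal coefficients. We allow $q$ vectors per client and impose no such structure. Our optimality theorem appears to be new.

**Query Auditing and Anti-Concentration.** For $q=2$, our exact problem is closely related to auditing sum queries in a database (Chin and Özsoyoğlu, 1982; Griggs, 1999). It is a Littlewood–Offord problem for vectors in general position (Erdős, 1945; Halász, 1977; Griggs and Rote, 1999). The order $2^K/K^{\Theta(t)}$ for fixed $t$ is known from this literature. Our Lemma A.4 adapts its Fourier–Hölder argument to $q$ runs; see Ferber, Jain and Zhao (2022) for the binary case in growing dimension. That argument cannot give an exponent of $q$ below $K/2$, so our main theorem needs a different one.

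**Rank Bounds and Codes.** We use the principle that a matrix close to the identity has large rank (Alon, 2009; Barak et al., 2011). Lemma A.2 was also suggested by the lower bound for locally decodable codes of Katz and Trevisan (2000). We turn this principle into an induction that merges clients one pair at a time. Lemma A.5 is a Gilbert–Varshamov argument with sparse checks, in the spirit of Gallager (1962).

## 3 Methodology

Consider $K$ clients with weights $p_k>0$. Starting from one global model, client $k$ performs $q$ local runs and obtains updates $\Delta_{k,1},\dots,\Delta_{k,q}$. We assume no known relation among them. A mixture $s\in[q]^K$ has the aggregate update

$$\Delta^{(s)}=\sum_{k=1}^K p_k\Delta_{k,s_k}.$$

An observer sees $\Delta^{(s)}$ for every $s$ in a family $X\subseteq[q]^K$. A round of FedHOO has $q=2$ and $X=[2]^K$.

### 3.1 Private Mixing of Client Updates

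Let $W_k$ be the space of real functions on $X$ that depend only on $s_k$.

**Definition 3.1.** Let $2\le t\le K$ and $0\le\eta<1$. The family $X$ is *$(t,\eta)$-private* if the following holds. For every $U\subseteq[K]$ with $|U|<t$, every $k\in U$ and every $g:[q]\to[-1,1]$, there is $h\in\sum_{j\notin U}W_j$ such that

$$|g(s_k)-h(s)|\le\eta\qquad\text{for all }s\in X. \tag{1}$$

We write $M_\eta(K,q,t)$ for the largest size of such a family.

To interpret (1), add $g(a)$ to one entry of $\Delta_{k,a}$ for each $a$. Write $h(s)=\sum_{j\notin U}h_j(s_j)$, and let client $j$ subtract $(p_k/p_j)h_j(a)$ from the same entry of $\Delta_{j,a}$. Each revealed mixture then moves by at most $\eta p_k$, instead of up to $p_k$.

For $\eta=0$, the observations are therefore consistent with arbitrary updates on any $t-1$ clients. We call this *exact privacy*. For $\eta$ near one the requirement is weak, and at $\eta=1$ every family would satisfy it.

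For $\lambda\in\mathbb R^X$, define the marginals $\lambda_k(a)=\sum_{s:\,s_k=a}\lambda(s)$. The observer can compute

$$\sum_{s\in X}\lambda(s)\Delta^{(s)}=\sum_k p_k\sum_a\lambda_k(a)\Delta_{k,a}.$$

By Lemma A.1, exact privacy means that every such combination involves either no client or at least $t$ clients.

### 3.2 Batching of Clients

Split the clients into $\lfloor K/t\rfloor$ batches of size at least $t$. Reveal the mixtures that are constant on each batch. There are $q^{\lfloor K/t\rfloor}$ of them. This family is exactly private, since each $k\in U$ has a batchmate $j\notin U$ with $s_j=s_k$.

Pairwise distance alone is not enough. Take $K=3$ and

$$X=\{s:s_1+s_2+s_3\equiv0\pmod q\}.$$

Any two of these $q^2$ mixtures differ in at least two clients. Yet the average over $s_1=a$ minus the average over $s_1=b$ is $p_1(\Delta_{1,a}-\Delta_{1,b})$.

### 3.3 Theoretical Analysis

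Our main theorem shows that every family much larger than the batched one admits an averaging attack. All proofs are in Appendix A.

**Theorem 3.2.** For all $q\ge1$, $2\le t\le K$ and $0\le\eta<1$,

$$q^{\lfloor K/t\rfloor}\le M_0(K,q,t)\le M_\eta(K,q,t)\le\Big(\frac{2K}{1-\eta}\Big)^{4K}q^{\lfloor K/t\rfloor}.$$

By Lemma A.1, any larger family carries two probability distributions whose marginals agree outside a set of fewer than $t$ clients. On one client in that set, the marginals are more than $\eta$ apart in total variation. The attack is thus stable: an error of size $b$ in each candidate changes its output by at most $2b$.

When $q$ is small, batching can be far from optimal. Let $c_q(\ell)$ be the probability that two independent uniform words in $[q]^\ell$ are rearrangements of each other.

**Theorem 3.3.**

(i) For even $K$ and every $q$, we have $M_0(K,q,2)=q^Kc_q(K/2)$.

(ii) There are absolute constants $c,C>0$ such that, for $2\le t\le K/C$ and $2\le q\le\sqrt{K/t}$,

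$$q^K(K/t)^{-Cqt}\le M_0(K,q,t)\le q^K(K/t)^{-cqt}.$$

Part (i) gives $M_0(K,q,2)\sim(K/2)!\,q^{K/2}$ as $q\to\infty$. A factor $K^{\Omega(K)}$ in Theorem 3.2 is therefore unavoidable in general. For FedHOO's two runs, part (ii) gives $2^{K-\Theta(t\log(K/t))}$ candidates, whereas batching gives at most $2^{K/t}$.

**Corollary 3.4.** Fix $\gamma\in(0,1)$ and $\eta\in[0,1)$. For all sufficiently large $K$, all $2\le t\le K^{1-\gamma}$ and all $q\ge2$,

$$\log M_\eta(K,q,t)=\Theta_{\gamma,\eta}\Big(K\log\min\{q,K\}+\frac Kt\log q\Big).$$

### 3.4 Cost of Sampling-Rate Search

Let $F:[0,1]^K\to\mathbb R$ be the validation loss as a function of the client rates, for a fixed starting model. Assume that $F$ is $1$-Lipschitz in $\ell_\infty$.

A *private tuner with budget $q$* requests at most $q$ runs per client and assigns a rate to each. It learns about $F$ only through its values at the rate vectors of revealed mixtures. It may be adaptive and randomized, but the revealed family must always be $(t,\eta)$-private.

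**Corollary 3.5.** Fix $2\le t\le K$ and $\eta\in[0,1)$, and put $m=\lfloor K/t\rfloor$. Suppose a private tuner returns an $\varepsilon$-minimizer of every such $F$ with probability at least $1/2$. Then its budget is $\Omega(\varepsilon^{-K/m})$ as $\varepsilon\to0$. A deterministic, exactly private tuner succeeds with budget $O(\varepsilon^{-\lceil K/m\rceil})$. Without privacy, the optimal budget is $\Theta(\varepsilon^{-1})$.

Park et al. run FedHOO with five clients. For $K=5$ and $t=3$, the optimal budget is $\Theta(\varepsilon^{-5})$. This is the order obtained by training every grid point separately, so mixing saves at most a constant factor.

## 4 Conclusion

Mixing turns $q$ runs per client into $q^K$ candidates. In a federation of fixed size, protecting every group of fewer than $t$ clients reduces this to $\Theta(q^{\lfloor K/t\rfloor})$, even under weak approximate privacy. With many clients and few runs, exact privacy preserves almost the whole exponent. The case $t=K^{1-o(1)}$ of Corollary 3.4 remains open, as does the rounding gap in Corollary 3.5.

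## Appendix A Proof

### A.1 Supplementary Lemmas

**Lemma A.1.** A family $X$ is $(t,\eta)$-private if and only if $\|\lambda_k\|_1\le\eta\|\lambda\|_1$ whenever $|U|<t$, $k\in U$, and the marginals of $\lambda$ vanish outside $U$.

*Proof.* Put $Z=\sum_{j\notin U}W_j$. The marginals of $\lambda$ vanish outside $U$ exactly when $\lambda\perp Z$. By linear programming duality,

$$\min_{h\in Z}\max_{s\in X}|g(s_k)-h(s)|=\max\Big\{\sum_a\lambda_k(a)g(a):\ \lambda\perp Z,\ \|\lambda\|_1\le1\Big\}.$$

Now maximize over $g:[q]\to[-1,1]$. ∎

Since $U\ne[K]$, any such $\lambda$ has total mass zero. If $\|\lambda\|_1=1$, then $\lambda=(P-Q)/2$ for probability distributions $P,Q$ on $X$. In that case $\|\lambda_k\|_1$ is the total variation distance between their $k$-th marginals.

For $Y\subseteq[q]^n$, a *symbol* is a pair $(i,a)$ such that $s_i=a$ for some $s\in Y$. Its *degree* is the number of such $s$. Let $N(Y)$ be the number of symbols.

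**Lemma A.2.** Let $n\ge2$, let $Y\subseteq[q]^n$ be nonempty, and suppose every symbol has degree at least $|Y|/N(Y)$. Suppose also that $Y$ satisfies (1) for every singleton $U$. Put $\theta=1-\eta^2$. Then there are $i\ne j$ and $\pi:[q]\to[q]$ such that

$$|\{s\in Y:s_j=\pi(s_i)\}|\ge\frac{\theta^3}{8n^4}|Y|.$$

*Proof.* Write $N=N(Y)$. Assume that coordinate $1$ has the most symbols, and denote their number by $N_1\ge N/n$.

**(1) A measure on $Y$.** Draw $s$ as follows. With probability $\theta/2$, draw it uniformly from $Y$. Otherwise, draw a uniform symbol of coordinate $1$, and then a uniform member of $Y$ containing it. Call the resulting law $\mu$. The degree assumption gives

$$\mu(s)\le\frac n{|Y|},\qquad \mu(v)\ge\frac\theta{2N},\qquad \mu(v_1)\ge\frac{1-\theta/2}{N_1}. \tag{2}$$

Here $s$ is any member, $v$ is any symbol, and $v_1$ is any symbol of coordinate $1$.

For each symbol $v$, let $u_v=\mathbf 1_v/\sqrt{\mu(v)}\in L^2(\mu)$. Let $\Gamma$ be the $N\times N$ Gram matrix of these vectors. Its diagonal block for each coordinate is an identity matrix.

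**(2) The first block is close to the span of the others.** Let $\Pi$ be the orthogonal projection onto $\sum_{j\ne1}W_j$. Let $S$ be the Gram matrix of the vectors $u_v-\Pi u_v$, where $v$ ranges over the symbols of coordinate $1$.

Give these symbols independent uniform signs $\epsilon_v$, and put $f=\sum_v\epsilon_v\mathbf 1_v$. By (1), $\|f-\Pi f\|\le\eta$ for every choice of signs. Averaging the square over the signs gives

$$\sum_v\mu(v)\|u_v-\Pi u_v\|^2\le\eta^2=1-\theta.$$

Together with (2), this yields

$$\operatorname{tr}S\le\frac{1-\theta}{1-\theta/2}N_1\le(1-\theta/2)N_1.$$

**(3) The Gram matrix is far from the identity.** Express each $\Pi u_v$ as a combination of the vectors $u_w$ from the other coordinates. The coefficient vectors of the differences $u_v-\Pi u_v$ form an $N\times N_1$ matrix $T$ whose top block is $I$. Thus $T^\top\Gamma T=S$ and $T^\top T\succeq I$.

The orthogonal projection $E=T(T^\top T)^{-1}T^\top$ has rank $N_1$, and

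$$\operatorname{tr}(E\Gamma)=\operatorname{tr}\big((T^\top T)^{-1}S\big)\le\operatorname{tr}S.$$

Hence $\operatorname{tr}(E(I-\Gamma))\ge\theta N_1/2$. Since $\|E\|_F^2=N_1$, Cauchy–Schwarz gives

$$\|\Gamma-I\|_F^2\ge\frac{\theta^2N_1}4\ge\frac{\theta^2N}{4n}. \tag{3}$$

**(4) One coordinate predicts another.** Write $\mu_i$ and $\mu_{ij}$ for the marginals of $\mu$. Let $\pi_{ij}(a)$ maximize $\mu_{ij}(a,\cdot)$. Summing over symbols and using (2),

$$\|\Gamma-I\|_F^2=\sum_{i\ne j}\sum_{a,b}\frac{\mu_{ij}(a,b)^2}{\mu_i(a)\mu_j(b)}\le\frac{2N}\theta\sum_{i\ne j}\sum_a\max_b\mu_{ij}(a,b).$$

The last inner sum equals $\mu\{s_j=\pi_{ij}(s_i)\}$. By (3), it is at least $\theta^3/(8n^3)$ for some pair $i\ne j$. The first bound in (2) converts this probability into the claimed count. ∎

The induction needs weighted coordinates. Give coordinate $i$ a positive integer weight $\omega_i$, and write $\omega(U)=\sum_{i\in U}\omega_i$. Call $Y\subseteq[q]^n$ *$\omega$-private* if (1) holds whenever $\omega(U)<t$, with $h$ in the span of the constants and the spaces $W_j$, $j\notin U$. Unit weights recover Definition 3.1.

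**Lemma A.3.** Weighted privacy is preserved by each of these operations:

(a) passing to a subfamily;

(b) fixing the value of one coordinate and deleting that coordinate;

(c) when $s_j$ is a function of $s_i$ on $Y$, deleting coordinate $j$ and adding $\omega_j$ to $\omega_i$.

Operation (c) preserves $|Y|$ and does not increase $N(Y)$. Moreover, an $\omega$-private family with total weight below $t$ has at most one member.

*Proof.* For (a) and (b), restrict $h$. Functions of a fixed coordinate become constants.

For (c), let $U$ have weight below $t$ after the operation. If $i\in U$, apply the original condition to $U\cup\{j\}$. If $i\notin U$, apply it to $U$ and use $W_j\subseteq W_i$. The deletion is injective because $s_j$ can be recovered from $s_i$.

For the last claim, take $U=[n]$, so that $h$ must be constant. If some coordinate took two values, we could choose $g$ equal to $1$ and $-1$ on them. No constant is within $\eta<1$ of both. ∎

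**Lemma A.4.** If $\ell=\lfloor K/(2(t-1))\rfloor\ge1$, then $M_0(K,q,t)\le q^Kc_q(\ell)^{t-1}$.

*Proof.* Let $X$ be exactly private. Let $G$ be the abelian group with generators $y_{k,a}$ and relations $\sum_k y_{k,s_k}=0$ for $s\in X$. The coefficients of any relation in $G$ are the marginals of some integer vector $\lambda$. By Lemma A.1, the generators belonging to any $t-1$ clients satisfy no nontrivial relation.

Let $\chi$ be a Haar-random character of $G$, so that $\mathbb E\chi(y)=\mathbf 1[y=0]$. The variables $\chi(y_{k,a})$ belonging to any $t-1$ clients are then independent and uniform on the unit circle. Put $\phi_k=q^{-1}\sum_a\chi(y_{k,a})$. Expanding the products gives

$$\frac{|X|}{q^K}\le\mathbb E\prod_k\phi_k,\qquad \mathbb E|\phi_k|^{2\ell}=c_q(\ell).$$

Choose disjoint sets $U_1,\dots,U_{2\ell}$ of $t-1$ clients, and bound all other $|\phi_k|$ by one. Hölder's inequality yields

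$$\frac{|X|}{q^K}\le\prod_{b=1}^{2\ell}\Big(\mathbb E\prod_{k\in U_b}|\phi_k|^{2\ell}\Big)^{1/(2\ell)}=c_q(\ell)^{t-1}.\qquad∎$$

**Lemma A.5.** Let $x=K/t\ge4$. There is an integer matrix $B$ with $K$ columns such that any $t$ columns are linearly independent over $\mathbb R$, and

$$|\{By:y\in\{0,1\}^K\}|\le x^{O(t)}.$$

*Proof.* Choose a prime $p\in[x,2x]$. For each power of two $u\le t$, put $L=\ln(K/u)$. Then $L\ge\ln x>1$ and $p\le2e^L$.

Draw a matrix $B_u$ with $r=\lceil14uL/\ln p\rceil\le15uL/\ln x$ rows and independent entries. With probability $\rho=\min\{1,(\ln p)/u\}$, an entry is uniform in $\{0,\dots,p-1\}$. Otherwise it is zero.

Fix $v\in\mathbb F_p^K$ with support size in $[u,2u)$. A row is orthogonal to $v$ with probability at most

$$(1-\rho)^u+1/p\le2/p\le p^{-1/2}.$$

There are at most $\binom K{2u}p^{2u}\le e^{6uL}$ such vectors. The probability that one of them lies in the kernel is thus at most $e^{-uL}<1/2$.

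The expected row sum is at most $K\rho p\le4e^{3L}$. By Markov's inequality, the average row sum is at most $8e^{3L}$ with probability at least $1/2$. Fix $B_u$ with both properties.

On $\{0,1\}^K$, a row with sum $z$ takes at most $1+z$ integer values. By the AM–GM inequality, $B_u$ takes at most

$$(1+8e^{3L})^r\le e^{6Lr}\le\exp(90uL^2/\ln x)$$

values.

Stack these matrices to form $B$. List the values of $u$ in decreasing order, indexed by $j\ge0$. Then $u\le t2^{-j}$ and $L\le(j+2)\ln x$, so the exponents sum to $O(t\ln x)$. Any $t$ columns of $B$ are independent modulo $p$. They therefore have a nonzero $t\times t$ integer minor, and are independent over $\mathbb R$. ∎

### A.2 Proof of Theorem 3.2

Batching gives the lower bound. For the upper bound, put $R=(2K/(1-\eta))^4$. Then $R\ge K$ and $R\ge8K^4/\theta^3$, where $\theta=1-\eta^2$.

We prove the following by induction on $n\le K$. If $Y\subseteq[q]^n$ is $\omega$-private and $m=\lfloor\omega([n])/t\rfloor\ge1$, then

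$$|Y|\le N(Y)\,q^{m-1}R^{n-1}. \tag{4}$$

For $n=1$ we have $|Y|=N(Y)$. Now let $n\ge2$, and assume that $Y$ is nonempty.

**(1) Some coordinate has weight at least $t$.** Split $Y$ according to the value of that coordinate, and delete the coordinate. There are at most $N(Y)$ parts. By Lemma A.3, each part is private with parameter $m'\le m-1$.

If $m'=0$, a part has at most one member. Otherwise, induction bounds its size by $Kq\cdot q^{m'-1}R^{n-2}$. Both bounds are at most $q^{m-1}R^{n-1}$, which proves (4).

**(2) Every coordinate has weight below $t$.** Choose a nonempty $Y'\subseteq Y$ that maximizes $|Y'|/N(Y')$. Every symbol of $Y'$ has degree at least this ratio. Otherwise, deleting the members that contain it would leave a nonempty family with a larger ratio.

Every singleton has weight below $t$, so Lemma A.2 applies to $Y'$. It gives $Y''\subseteq Y'$ with $|Y''|\ge|Y'|/R$ on which one coordinate is a function of another. Merge the two coordinates by Lemma A.3(c). This preserves $m$ and leaves $n-1$ coordinates. By induction,

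$$|Y''|\le N(Y')\,q^{m-1}R^{n-2}.$$

Therefore

$$\frac{|Y|}{N(Y)}\le\frac{|Y'|}{N(Y')}\le\frac{R|Y''|}{N(Y')}\le q^{m-1}R^{n-1}.$$

**Combine.** Apply (4) with $n=K$ and unit weights. Since $N(X)\le Kq\le Rq$, we obtain $|X|\le R^Kq^{\lfloor K/t\rfloor}$. ∎

### A.3 Proof of Theorem 3.3

**(i)** Lemma A.4 gives the upper bound. For the lower bound, take all $s$ whose first half is a rearrangement of the second half. There are $q^Kc_q(K/2)$ such mixtures. For each $a$, they satisfy

$$\sum_{k\le K/2}\mathbf 1[s_k=a]=\sum_{k>K/2}\mathbf 1[s_k=a].$$

Every indicator $\mathbf 1[s_k=a]$ is thus a linear combination of indicators of other clients. Hence the family is $(2,0)$-private.

**(ii), lower bound.** Put $x=K/t$, and take $B$ from Lemma A.5. Let $y^a(s)=(\mathbf 1[s_k=a])_{k\le K}$. Classify mixtures by the tuple $(By^a(s))_{a\in[q]}$. The largest class $X$ has at least $q^Kx^{-O(qt)}$ members.

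Suppose the marginals of $\lambda\in\mathbb R^X$ vanish outside a set $U$ with $|U|<t$. Then $\sum_s\lambda(s)=0$. Since $By^a(s)$ is constant on $X$,

$$B(\lambda_k(a))_{k\le K}=\sum_s\lambda(s)By^a(s)=0.$$

The vector $(\lambda_k(a))_k$ is supported on $U$, so it is zero. Lemma A.1 shows that $X$ is exactly private.

**(ii), upper bound.** Take $x$ sufficiently large. The parameter of Lemma A.4 then satisfies $\ell\ge x/4\ge q$.

The letter counts of a uniform word in $[q]^\ell$ are distributed as $q$ independent Poisson variables of mean $\ell/q$, conditioned on their sum being $\ell$. By Stirling's bounds, each variable has atoms of size at most $\sqrt{q/\ell}$. The conditioning event has probability at least $1/(e\sqrt\ell)$. A collision probability is at most the largest atom, so

$$c_q(\ell)\le e\sqrt q\,(q/\ell)^{(q-1)/2}\le\Big(\frac{4e^4}{\sqrt x}\Big)^{(q-1)/2}\le x^{-(q-1)/8}.$$

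Lemma A.4 now gives $M_0(K,q,t)\le q^Kx^{-qt/32}$. ∎

### A.4 Proofs of Corollaries 3.4 and 3.5

*Corollary 3.4.* For the upper bound, use $M_\eta\le q^K$ when $q\le K$, and Theorem 3.2 otherwise.

Batching gives $\log M_0\ge(K/2t)\log q$. Next put $x=K/t\ge K^\gamma$, and use only $q'=\min\{q,\lfloor\sqrt x\rfloor\}$ of the runs. For large $K$, Theorem 3.3 gives

$$\log M_0\ge K\log q'-\frac{CK\log x}{\sqrt x}\ge\frac K2\log q'=\Omega_\gamma(K\log\min\{q,K\}).$$

The larger of the two lower bounds is at least half their sum. ∎

*Corollary 3.5.* Put $b=\lfloor1/(4\varepsilon)\rfloor$, and divide $[0,1]^K$ into $b^K$ equal cubes. For each center $z$, define

$$F_z(r)=-\max\{0,\,2\varepsilon-\|r-z\|_\infty\}.$$

This function is $1$-Lipschitz. It vanishes outside the interior of its cube, and that interior contains all its $\varepsilon$-minimizers.

Fix the tuner's randomness and run it on $F\equiv0$. It evaluates at most $M=M_\eta(K,q,t)$ points and returns one more. If none lies in the interior of the cube of $z$, the run on $F_z$ is identical and fails. Averaging over $z$ and the randomness gives $M+1\ge b^K/2$. Theorem 3.2 then yields $q=\Omega(\varepsilon^{-K/m})$.

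For the upper bound, take the grid of midpoints of $b'=\lceil1/(2\varepsilon)\rceil$ equal subintervals of $[0,1]$. Split the clients into $m$ batches with sizes between $t$ and $\lceil K/m\rceil$. In a batch of size $u$, each client performs one separate run for each of the $(b')^u$ joint grid choices of the batch. The batched mixtures cover the full product grid, whose best point is an $\varepsilon$-minimizer.

Without privacy, the same arguments apply with $M=q^K$ and batches of size one. They give $\Theta(\varepsilon^{-1})$. ∎

## Appendix B Summary and Limitations

The results concern the mixing step of FedHOO, with all runs starting from one global model. They assume that an observer sees the candidate models, as in FedHOO's validation step. Protocols that validate encrypted candidates fall outside this model.

We treat the updates from different runs as unrelated vectors. A known low-dimensional dependence on the rate would change both the attacks and the defenses.

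Definition 3.1 is an algebraic requirement and does not imply differential privacy. In particular, the masking changes for the family in Theorem 3.3(ii) may be large. The upper bounds allow masking changes of any size, so they also hold when that size is restricted.

The factor in Theorem 3.2 is not optimized. The theorem identifies the growth rate in $q$, but it gives no useful numerical bound at $K=5$ and $q=2$.
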